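# Stochastic Learning Rates Replace Preconditioning: A Superpolynomial Separation from Deterministic Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent with momentum, in dual-averaging form, is studied when its learning rate is multiplied by independent random factors. For every convex objective on a convex body in $\mathbb R^d$, the last iterate from a slightly randomized start has expected error $\tilde O(B\sqrt{d/T})$, where $B$ is an affine-invariant bound on the gradients. This is minimax optimal up to logarithms. It requires no preconditioner and no upper limit on the step size, and it also holds for the projection-free version of the method. The randomness of the learning rate is essential. In dimension $O(\log^3T)$, every deterministic learning-rate rule for the projection-free method, adaptive or not, makes no progress for $T$ steps on some convex problem. Constant accuracy therefore takes $O(d\log d)$ steps with a stochastic learning rate and $\exp(\Omega(d^{1/3}))$ steps without one. Guarantees for online linear optimization and for nonsmooth nonconvex losses are also proved.

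## 1 Introduction

Training a machine learning model amounts to minimizing an expected loss $f(\theta)=\mathbb E_\xi[L(\theta;\xi)]$ over a parameter set $X\subset\mathbb R^d$. Given gradient estimates $g_t=g(\theta_t,\xi_t)$, stochastic gradient descent (SGD) iterates

$$\theta_{t+1}=\Pi_X(\theta_t-a_tg_t),\tag{1}$$

where $\Pi_X$ is the Euclidean projection and $a_t$ is the learning rate.

Mamalis, Stipanović and Voulgaris [1] proposed the multiplicative stochastic learning rate (MSLR) $a_t=\eta_tu_t$, with a deterministic step size $\eta_t$ and a random stochasticity factor (SF) $u_t$. They observed faster training for SGD, momentum methods and Adam. Their guarantees, however, can also be obtained with deterministic decreasing step sizes. This leaves open how much a stochastic learning rate can achieve that no deterministic one can.

This work shows that the gain can be superpolynomial, already for convex problems. The method is the double-averaging scheme of [2, 3]. For a compact convex $X$ and a continuous regularizer $\psi:X\to[0,R]$, let

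$$\Phi(z)=\max_{x\in X}\{\langle z,x\rangle-\psi(x)\},\tag{2}$$

and let $Q(z)$ be a Borel choice of maximizer.

> **Algorithm 1: SGD with momentum, dual-averaging form**
>
> **Require:** $\theta_1\in X$, $z_0\in\mathbb R^d$, learning rates $a_t$, averaging weights $\gamma_t$
>
> **for** $t=1,2,\dots$
>
> $\qquad z_t\gets z_{t-1}-a_t\,g(\theta_t,\xi_t)$
>
> $\qquad x_t\gets Q(z_t)$
>
> $\qquad\theta_{t+1}\gets(1-\gamma_t)\theta_t+\gamma_tx_t$

For $\psi(x)=|x|^2/2$, with $|\cdot|$ the Euclidean norm, $Q=\Pi_X$. If $\gamma_t=1/(t+1)$ and the projection is inactive, then for $t\ge2$ Algorithm 1 is the heavy-ball method [4]:

$$\theta_{t+1}=\theta_t+\tfrac{t-1}{t+1}(\theta_t-\theta_{t-1})-\tfrac{a_t}{t+1}g_t .$$

For $\psi=0$ it is the projection-free stochastic Frank–Wolfe method with momentum [5]. On the cube and on the spectral-norm ball, this is respectively sign descent and Muon, with momentum and weight decay [6].

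Three main results are proved.

- With $a_t=\eta u_t$ and any nondegenerate bounded i.i.d. SFs, Algorithm 1 attains the optimal affine-invariant rate up to logarithms (Theorem 1).
- For $\psi=0$, every deterministic rule needs $\exp(\Omega(d^{1/3}))$ steps in the worst case (Theorem 3).
- Random initialization and Euclidean projection do not rescue deterministic schedules whose terms vary by at most a polynomial factor (Theorem 4).

Earlier gains from random step sizes in convex minimization are polynomial. They accelerate separable problems [7], and they improve the optimal deterministic rate $T^{-1.2716}$ of gradient descent on smooth problems [8] to about $T^{-1.35}$ [9, 10]. Larger gains were known for nonsmooth nonconvex problems [11, 12]. No superpolynomial separation between stochastic and deterministic learning rates appears to have been known for convex minimization.

Adaptation to the geometry of a problem is usually obtained by matrix preconditioning [13] or by exponential weights over $X$ [14]. Projection-free methods for nonsmooth problems [15, 16] have bounds that are polynomial in the Euclidean conditioning. Algorithm 1 stores two vectors, uses one gradient and one call to $Q$ per step, and depends on the conditioning only logarithmically.

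The closest precursors of the upper bounds are the multiplicatively perturbed follow-the-leader algorithms for finitely many experts [17, 18]. The proof runs the algorithm backward in time. This is in the spirit of forward–backward martingale decompositions [19] and fluctuation identities [20], and it uses the known fact that alternating updates preserve volume [21].

Section 2 treats stochastic optimization and Section 3 online learning. Section 4 discusses the SF. Section 5 proves the lower bounds for deterministic learning rates, and Section 6 concludes. The Appendix treats nonconvex losses.

## 2 Stochastic Optimization Setting

Throughout, the SFs are i.i.d. and independent of all other randomness, with

$$0\le c_1\le u_t\le c_2,\qquad\mathbb E[u_t]=1,\qquad\mathbb V[u_t]=\sigma^2>0.\tag{3}$$

Let $\nu=(c_2-c_1)/2$ and $\kappa=c_2\nu/\sigma^2$. Hoeffding's lemma gives

$$\mathbb E\,e^{s(u_t-1)}\le e^{\nu^2s^2/2}\quad\text{for all }s\in\mathbb R.\tag{4}$$

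Gradients are measured by their range over $X$:

$$\|g\|_X=\max_{x,x'\in X}\langle g,x-x'\rangle .$$

This quantity is unchanged by an affine reparametrization of the problem. It is assumed that, for some $0<r\le D$,

$$\{|\theta|\le r\}\subseteq X\subseteq\{|\theta|\le D\}.\tag{5}$$

The function $f$ is convex, possibly nonsmooth, and attains its minimum $f_{\min}$ over $X$ at $\theta^*$. The samples $\xi_t$ are i.i.d., $g$ is measurable, and for all $\theta\in X$,

$$\mathbb E_\xi[g(\theta,\xi)]\in\partial f(\theta),\qquad\mathbb E_\xi\|g(\theta,\xi)\|_X^2\le B^2.\tag{6}$$

**Theorem 1.** *Assume (3), (5) and (6), and let $\eta,\rho>0$. Run Algorithm 1 with $a_t=\eta u_t$ and $\gamma_t=1/(t+1)$. Draw $\theta_1$ and $z_0$ independently and uniformly from the centered balls of radii $r$ and $\eta\rho$. Then, for every $T\ge1$,*

$$\mathbb E[f(\theta_T)-f_{\min}]\le\kappa B\sqrt{\frac{d\,L_T}{2T}}+\frac{R/\eta+B+2\rho D}{T},\qquad L_T=\log\Big(\frac{eTD}{r}\Big(1+\frac{TB}{2r\rho}\Big)\Big).\tag{7}$$

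No term of (7) grows with $\eta$, so the step size cannot be too large. For $\psi=0$ it disappears from the bound. Shrinking the random initialization has only a logarithmic cost. On the cube, every algorithm has worst-case error $\Omega(B\min\{1,\sqrt{d/T}\})$ under (6) [22, Theorem 1 with $p=1$], so the leading term is optimal up to $\sqrt{L_T}$.

The proof uses two lemmas. The first bounds the error of one step by the correlation between its SF and the state *after* the step. Let $\operatorname{mid}(g)$ be the midpoint of the range of $\langle g,\cdot\rangle$ over $X$, and define

$$F(z,g)=\Phi(z)-\Phi(z+c_2g)+c_2\operatorname{mid}(g).$$

By (2), $\Phi(z+w)-\Phi(z)$ lies in the range of $\langle w,\cdot\rangle$ over $X$. Hence

$$|F(z,g)|\le\tfrac{c_2}{2}\|g\|_X,\qquad|F(z,g)-F(z',g)|\le\|z-z'\|_X.\tag{8}$$

**Lemma 1.** *Fix $z,g\in\mathbb R^d$ and a maximizer $x$ in (2). Let $H(s)=\Phi(z-sg)-\Phi(z)+s\langle g,x\rangle$. If $u$ satisfies (3), then*

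$$\sigma^2\,\mathbb E[H(u)]\le\mathbb E[(u-1)F(z-ug,g)].$$

*Proof.* The function $H$ is convex and nonnegative on $\mathbb R$, and $H(0)=0$. Thus $H$ is nonincreasing on $(-\infty,0]$, and $H(s)/s$ is nondecreasing on $(0,\infty)$.

Up to a constant independent of $u$, $F(z-ug,g)$ equals $H(u)-H(u-c_2)$. The term $-H(u-c_2)$ is nondecreasing for $u\le c_2$, so its covariance with $u$ is nonnegative. It therefore suffices to show that $\mathbb E[(u-1)H(u)]\ge\sigma^2\mathbb E[H(u)]$.

Let $v=1+\sigma^2=\mathbb E[u^2]$. Monotonicity of $H(s)/s$ gives, for all $u\ge0$,

$$(u-v)H(u)\ge(u-v)\,u\,H(v)/v .$$

The right side has mean zero, which is the required inequality. ∎

The second lemma shows that an invertible system with few coordinates cannot stay correlated with its most recent SF.

**Lemma 2.** *Let $\omega_0\in\mathbb R^n$ have density $\pi_0$, and let $\omega_t=S_t(\omega_{t-1},u_t)$. Assume that each $S_t(\cdot,u)$ is a bijection that multiplies Lebesgue measure by a constant $J\in(0,1]$, and that it and its inverse are jointly measurable. Let $F_t$ be measurable functions with $V=\mathbb E\sum_{t=1}^TF_t(\omega_t)^2<\infty$. The $S_t$ and $F_t$ may depend on auxiliary randomness independent of $\omega_0$ and the SFs. If a probability density $\pi$ satisfies*

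$$\mathbb E\log\frac{\pi_0(\omega_0)}{\pi(\omega_T)}+T\log\frac1J\le\Lambda,$$

*then $\mathbb E\sum_{t=1}^T(u_t-1)F_t(\omega_t)\le\nu\sqrt{2\Lambda V}$.*

*Proof.* For $\lambda>0$ let

$$W=\sum_{t=1}^T\Big(\lambda(u_t-1)F_t(\omega_t)-\tfrac12\lambda^2\nu^2F_t(\omega_t)^2\Big).$$

Condition on the auxiliary randomness. For each value of the SFs, change the integration variable from $\omega_0$ to $\omega_T$:

$$\mathbb E\Big[e^W\frac{\pi(\omega_T)}{\pi_0(\omega_0)}\Big]\le\mathbb E_u\int e^W\pi(\omega_T)\,d\omega_0=J^{-T}\int\pi(\omega_T)\,\mathbb E_u[e^W]\,d\omega_T .\tag{9}$$

In the last expectation, $\omega_T$ is a fixed point and the SFs have their original product law. The state $\omega_t$ is recovered by inverting steps $T,\dots,t+1$, so it depends only on $u_{t+1},\dots,u_T$. Integrating $u_1$ first, then $u_2$, and so on, (4) gives $\mathbb E_u[e^W]\le1$.

The left side of (9) is therefore at most $J^{-T}$, also after the conditioning is removed. Jensen's inequality yields $\mathbb E[W]\le\Lambda$, that is,

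$$\mathbb E\sum_t(u_t-1)F_t(\omega_t)\le\Lambda/\lambda+\lambda\nu^2V/2.$$

Minimizing over $\lambda$ completes the proof. ∎

The following choice of $\pi$ will be used. For a norm on $\mathbb R^d$ whose unit ball has volume $\mathsf v$, the density $\pi_M(z)=(d/M)^de^{-d\|z\|/M}/(d!\,\mathsf v)$ satisfies, since $d!\le d^d$,

$$\mathbb E\log\frac1{\pi_M(Z)}\le\log\big(\mathsf v\,(eM)^d\big)\quad\text{whenever }\mathbb E\|Z\|\le M.\tag{10}$$

*Proof of Theorem 1.* Dividing $z_t$ and $\psi$ by $\eta$ reduces the claim to $\eta=1$. Let $x_0=Q(z_0)$ and

$$H_t=\Phi(z_t)-\Phi(z_{t-1})+u_t\langle g_t,x_{t-1}\rangle .$$

Sum over $t$, and use $\Phi(z_T)\ge\langle z_T,\theta^*\rangle-R$ and $\Phi(z_0)\le\langle z_0,x_0\rangle$. This gives

$$\sum_{t=1}^Tu_t\langle g_t,x_{t-1}-\theta^*\rangle\le R+\|z_0\|_X+\sum_{t=1}^TH_t.\tag{11}$$

The left side is related to the last iterate as in [2, 3]. Let $\Delta_t=f(\theta_t)-f_{\min}$ and $\bar g_t=\mathbb E_\xi[g(\theta_t,\xi)]$. For $t\ge2$, $x_{t-1}=\theta_t+(t-1)(\theta_t-\theta_{t-1})$, so convexity gives

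$$\langle\bar g_t,x_{t-1}-\theta^*\rangle\ge t\Delta_t-(t-1)\Delta_{t-1}.$$

For $t=1$, $\langle\bar g_1,x_0-\theta^*\rangle\ge\Delta_1-B$. The variables $u_t$ and $\xi_t$ are independent of each other and of the past. Taking expectations in (11),

$$T\,\mathbb E[\Delta_T]\le R+B+2\rho D+\sum_{t=1}^T\mathbb E[H_t].\tag{12}$$

To bound the sum, extend $g(\cdot,\xi)$ by zero outside $X$. Let $y_t=t\theta_t$, $\omega_t=(y_t,z_t)$ and $\omega_0=(\theta_1,z_0)$. Step $t$ consists of the two substitutions

$$y\gets y+Q(z),\qquad\text{then}\qquad z\gets z-u_t\,g(y/t,\xi_t),$$

the first being omitted for $t=1$. Each translates one block of coordinates by a function of the other. Each is therefore invertible and preserves Lebesgue measure by Fubini's theorem, even if $Q$ and $g$ are discontinuous.

Lemma 2 now applies with $J=1$, auxiliary randomness $(\xi_t)$, and $F_t(y,z)=F(z,g(y/t,\xi_t))$. By (6) and (8), $V\le c_2^2B^2T/4$.

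Since $\|g\|_X\ge2r|g|$, one has $\mathbb E|z_T|\le M:=\rho+TB/(2r)$. Also $|y_T|\le TD$. Let $\pi$ be the product of the uniform density on $\{|y|\le TD\}$ and $\pi_M$. By (10), one may take

$$\Lambda=d\log(TD/r)+d\log(eM/\rho)=dL_T.$$

Lemma 1, applied conditionally on $(z_{t-1},g_t)$, and Lemma 2 give

$$\sigma^2\sum_t\mathbb E[H_t]\le\mathbb E\sum_t(u_t-1)F(z_t,g_t)\le\nu c_2B\sqrt{dL_TT/2}.$$

Substituting into (12) proves (7). ∎

In the stochastic optimization setting, a random scalar thus gives Algorithm 1 the affine-invariant worst-case rate of a preconditioned method, up to logarithms.

## 3 Online Learning Setting

Now let $f_t(\theta)=\langle g_t,\theta\rangle$ be arbitrary linear losses, fixed before the SFs are drawn. The regret is

$$R_T=\sum_{t=1}^Tf_t(\theta_t)-\min_{\theta\in X}\sum_{t=1}^Tf_t(\theta),$$

and the online form of Algorithm 1 is

$$\theta_t=Q(z_{t-1}),\qquad z_t=z_{t-1}-a_tg_t,\qquad z_0=0.\tag{13}$$

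Ties may also be broken by independent randomization. Neither (5) nor a random start is needed here.

**Theorem 2.** *Assume (3), $\|g_t\|_X\le B$ and $a_t=\eta u_t$. Then, for every $\eta>0$ and $T\ge1$,*

$$\mathbb E[R_T]\le R/\eta+\kappa B\big(1+\sqrt{dT\log(1+T)}\big).$$

On the simplex of $N$ experts, with $\psi=0$ and $u_t$ uniform on $\{0,2\}$, rule (13) is sampled fictitious play. Li and Tewari [18] bounded its regret by $O(N^2\sqrt{T\log\log T})$ and asked for the best possible bound. Theorem 2 and Proposition 1(a) below show that it is $\sqrt{NT}$, up to a factor $O(\sqrt{\log T})$.

*Proof.* Again take $\eta=1$. Inequality (11) and Lemma 1 give $\mathbb E[R_T]\le R+\sigma^{-2}\mathbb E[\mathcal M(z_T)]$, where

$$\mathcal M(\zeta)=\sum_{t=1}^T(u_t-1)\,F\Big(\zeta+\sum_{s>t}u_sg_s,\ g_t\Big).$$

For fixed $\zeta$, integrate $u_1,\dots,u_T$ in this order. By (4) and (8),

$$\mathbb E\,e^{\lambda\mathcal M(\zeta)}\le\exp(\lambda^2\nu^2c_2^2B^2T/8).$$

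The point $z_T$ lies in the $\|\cdot\|_X$-ball of radius $\nu BT$ about $-\frac{c_1+c_2}2\sum_tg_t$. By the usual volume bound, applied modulo the kernel of the seminorm, this ball has a $(2\nu B/T)$-net of size at most $(1+T^2)^d$. The expected maximum of $\mathcal M$ over the net is thus at most $\nu c_2B\sqrt{dT\log(1+T)}$.

By (8), $\mathcal M$ is Lipschitz with constant $\sum_t|u_t-1|$, whose mean is at most $\sigma T\le\nu T$. Passing to the net therefore costs at most $2\nu^2B\le\nu c_2B$ in expectation. Dividing by $\sigma^2$ proves the theorem. ∎

**Proposition 1.**

*(a) For $N\ge2$ and $T\ge4N$, sampled fictitious play with uniform tie-breaking has expected regret $\Omega(\sqrt{NT})$ on some sequence of losses in $\{0,1\}^N$.*

*(b) Let $X=[-1,1]\times[-\delta,\delta]$ with $\delta=1/(2\sqrt T)$, and let $Q=\Pi_X$. Every deterministic schedule $a_t\ge0$ in (13) has $R_T\ge\lfloor T/4\rfloor$ on some sequence with $\|g_t\|_X\le2$.*

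*Proof.* (a) Use $N-1$ phases of $\lfloor T/(2N-2)\rfloor\ge2$ pairs of rounds, followed by zero losses. In each pair of phase $k$, expert $k$ has losses $(1,0)$, later experts have $(0,1)$, and earlier experts have $(1,1)$. Experts $k,\dots,N$ enter the phase with identical histories.

After $j$ pairs, expert $k$ is tied with the later experts with probability $P_j=\binom{2j}j4^{-j}$. One round later, this probability is $P_j'=P_j\frac{2j+1}{2j+2}$. With $w=\frac{N-k}{N-k+1}$, the expected number of zero losses in the next pair is at most

$$\frac{1-P_j}2+wP_j+\Big(\frac12-P_j'\Big)+(1-w)P_j'\le1-\frac{jP_j}{2j+2}.$$

Expert $N$ has exactly one zero loss per pair. For $j\ge1$, the pair thus contributes $\Omega(j^{-1/2})$ to the regret. Summing proves (a).

(b) Suppose at least half the rounds have $a_t\le1/(2T)$. Set $g_t=(-1,0)$ on those rounds and $g_t=0$ otherwise. The first coordinate never exceeds $1/2$, so $R_T\ge T/4$.

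Otherwise, on the rounds with $a_t>1/(2T)$, set $g_t=(0,\pm1/\delta)$ with the sign that makes $\langle g_t,\theta_t\rangle\ge0$. Set $g_t=0$ elsewhere. These signs can be computed in advance. Each nonzero step moves the second coordinate of $z$ by more than $2\delta$, so at least one of any two successive such rounds has loss $1$. The origin has total loss zero. ∎

On a fixed planar rectangle, a stochastic learning rate with $\eta=1$ therefore has regret $O(\sqrt{T\log T})$, while every deterministic schedule has linear regret.

## 4 Discussion on the Stochasticity Factor

The distribution of the SF enters Theorems 1 and 2 only through $\kappa$. For $u_t\sim\mathcal U(1-w,1+w)$, $\kappa=3(1+w)/w$. The range $[0.8,1.2]$ considered in [1] gives $\kappa=18$, and the uniform distribution on $\{0,2\}$ gives $\kappa=2$. A width that is inverse polynomial in $d$ still gives polynomial complexity.

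The link with preconditioning is easiest to see for fixed gradients. The vector $z_t$ then has covariance $\eta^2\sigma^2\sum_{s\le t}g_sg_s^\top$, a multiple of the matrix stored by full-matrix AdaGrad [13]. The algorithm carries one random vector with this covariance instead of the matrix. The SFs themselves need no memory, because $z_t$ retains their effect.

Keeping the unprojected $z_t$ matters: no learning rate gives rule (1) the same guarantee. Let $X=\{|\theta^1|+|\theta^2|/\delta\le1\}$, $f(\theta)=-\theta^1$, and $g=(-1,\pm1/\delta)$ with a fair sign, so that $B=2$. Write $\theta_{t+1}=\theta_t-a_tg_t-n$, with $n$ normal to $X$ at $\theta_{t+1}$. If $\theta^1_{t+1}>0$, then

$$n^1\ge\delta|n^2|\ge a_t-2\delta^2,$$

so $\theta_{t+1}^1\le\theta_t^1+2\delta^2$. From the origin, rule (1) needs $\Omega(\delta^{-2})$ steps to reach error $1/2$, however $a_t\ge0$ is chosen. By Theorem 1, Algorithm 1 with MSLR needs $O(\log(1/\delta))$ steps as $\delta\to0$.

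## 5 Results for Deterministic Learning Rates

The comparison with deterministic learning rates is made here by lower bounds rather than experiments. A *deterministic rule* chooses $a_t>0$ and $\gamma_t\in(0,1]$ as arbitrary functions of the gradients, function values and outputs of $Q$ observed so far. It may also know $T,d,B,D$ and $r$.

**Theorem 3.** *For every $T\ge2$ there are $d=O(\log^3T)$ and $D,r^{-1}=O(\sqrt{\log T})$ with the following property. For every deterministic rule, there is a convex problem with exact gradients satisfying (5) and (6) with $B=5$, on which Algorithm 1 with $\psi=0$ and $\theta_1=z_0=0$ has*

$$f(\theta_t)-f_{\min}\ge1\qquad\text{for all }t\le T.$$

*Every subgradient and every maximizer encountered is unique.*

On all problems with these parameters, Theorem 1 gives expected error $1/10$ after $O(d\log d)$ steps. Every deterministic rule needs $\exp(\Omega(d^{1/3}))$ steps on one of them.

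For $\psi=0$, Algorithm 1 is a weighted, alternating form of fictitious play. The slow examples for fictitious play in [23, 24, 25] concern equal weights. The construction below adapts to arbitrary weights, using the small approximate rank of the greater-than matrix [26].

*Proof.* **Step 1: low-dimensional comparisons.** Let $\varepsilon=1/100$ and $\ell=\lceil\log_2(T+1)\rceil+1$. There are vectors $h_i,k_j$, for $0\le i,j\le T$, of dimension $O(\log^3T)$ and squared norm at most $\ell+1$, such that

$$|\langle h_i,k_j\rangle-\mathbf 1\{j\le i\}|\le\varepsilon.\tag{14}$$

Indeed, consider the dyadic subintervals of $\{0,\dots,2^{\ell-1}-1\}$. Each set $\{0,\dots,i\}$ is a disjoint union of at most $\ell$ of them, and each $j$ lies in $\ell$ of them. The indicator vectors of these two families have inner product exactly $\mathbf 1\{j\le i\}$. By the Johnson–Lindenstrauss lemma [27], any $N$ vectors of norm at most one can be mapped to dimension $O(\epsilon^{-2}\log N)$ with all inner products and squared norms preserved to within $\epsilon$. Rescaling and taking $\epsilon=\varepsilon/\ell$ gives (14).

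Let $p$ be a probability vector on $\{0,\dots,T\}$ whose last positive entry has index $i$. Write $P_j=p_0+\dots+p_j$ and $P_{-1}=0$, and define

$$\phi_p(j)=(P_j+P_{j-1})\,\mathbf 1\{j\le i\}\in[0,2].$$

Telescoping gives

$$\sum_{j\le n}p_j\phi_p(j)=P_n^2 .\tag{15}$$

The function $\phi_p$ increases and then drops to zero, so its total variation is at most $4$. With $\phi_p(T+1)=0$, the vector $U_p=\sum_{n=0}^T(\phi_p(n)-\phi_p(n+1))h_n$ therefore satisfies

$$|\langle U_p,k_j\rangle-\phi_p(j)|\le4\varepsilon\quad\text{for all }j.\tag{16}$$

**Step 2: the oracle answers.** In this proof, let $x_0=(k_0,0)$ denote the starting point $\theta_1$. It is fixed in advance, so it can be translated to the origin afterwards. Let $A_t=a_1+\dots+a_t$, and write

$$\theta_t=\sum_{j=0}^{t-1}p^t_jx_j,\qquad m_t:=-z_t/A_t=\sum_{s=1}^tq^t_sg_s .$$

The probability vector $p^t$ is determined by $\gamma_1,\dots,\gamma_{t-1}$, and is known before $g_t$ must be supplied. The probability vector $q^t_s=a_s/A_t$ is known before $x_t$ must be supplied. The rule is given, in order, the answers

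$$g_t=(U_{p^t}+\lambda_th_{t-1},\ k_t),\qquad x_t=(k_t,\ -U_{q^t}-\mu_th_t),$$

where the scalars $\lambda_t,\mu_t$ are chosen so that

$$\langle g_t,\theta_t\rangle=1,\qquad\langle m_t,x_t\rangle=-1.\tag{17}$$

By induction, this is possible with $|\lambda_t|,|\mu_t|\le10\varepsilon$. For $j<t$, (14) and (16) show that the second blocks contribute at most $5\varepsilon$ in absolute value to $\langle g_t,x_j\rangle$. Thus

$$\langle g_t,x_j\rangle=\phi_{p^t}(j)+\lambda_t\langle h_{t-1},k_j\rangle+e_j,\qquad|e_j|\le9\varepsilon,$$

where $e_j$ does not depend on $\lambda_t$. Average with the weights $p^t$. By (15) the first term averages to $1$, and the coefficient of $\lambda_t$ is at least $1-\varepsilon$. The first equation of (17) therefore has a solution with $|\lambda_t|\le9\varepsilon/(1-\varepsilon)\le10\varepsilon$.

Likewise, for $1\le s\le t$,

$$-\langle g_s,x_t\rangle=\phi_{q^t}(s)+\mu_t\langle h_t,k_s\rangle+e_s',\qquad|e'_s|\le9\varepsilon,$$

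and averaging with $q^t$ determines $\mu_t$ with the same bound. Consequently,

$$|\langle g_s,x_j\rangle-\phi_{p^s}(j)|\le\tfrac14\quad(j<s),\qquad|\langle g_s,x_j\rangle+\phi_{q^j}(s)|\le\tfrac14\quad(j\ge s).\tag{18}$$

All $g_s$ and $x_j$ have norm at most $G:=6\sqrt{\ell+1}$.

**Step 3: consistency.** Let $\tau=\min_{t\le T}\min\{\gamma_t,a_t/A_t\}\in(0,1]$. It is claimed that, for distinct $s,t\in\{1,\dots,T\}$,

$$\langle g_s,\theta_t\rangle\le1-\tau/2,\qquad-\langle m_t,x_s\rangle\le1-\tau/2.\tag{19}$$

If $s<t$, then $\theta_t=P\theta_s+(1-P)\bar x$, where $P\le1-\tau$ and $\bar x$ is a convex combination of $x_s,\dots,x_{t-1}$. By (17) and (18), $\langle g_s,\theta_t\rangle\le P+(1-P)/4\le1-\tau/2$.

If $s>t$, then $p^s_j=Pp^t_j$ for $j<t$, where $P=\sum_{j<t}p^s_j\le1-\tau$. By (15), $\sum_jp^t_j\phi_{p^s}(j)=P$. This also holds for $P=0$, since then $\phi_{p^s}(j)=0$ for $j<t$. Hence

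$$\langle g_s,\theta_t\rangle=P+\bar E,\qquad\bar E=\sum_{j<t}p_j^tE_j,\qquad E_j=\langle g_s,x_j\rangle-\phi_{p^s}(j).$$

By (18), $|\bar E|\le1/4$. By (15) and (17), $\sum_{j<s}p_j^sE_j=0$, so also $P|\bar E|\le(1-P)/4$. Together these give

$$|\bar E|=P|\bar E|+(1-P)|\bar E|\le(1-P)/2 .$$

Thus $\langle g_s,\theta_t\rangle\le P+(1-P)/2\le1-\tau/2$.

The second inequality of (19) follows from the same two cases, with $(g_s,\theta_t,p^t,\gamma_t)$ replaced by $(-x_s,m_t,q^t,a_t/A_t)$ and the two halves of (18) exchanged.

**Step 4: the problem.** Define

$$f(\theta)=\max_{1\le s\le T}\langle g_s,\theta\rangle,\qquad X=\operatorname{conv}\big(\{0,x_1,\dots,x_T\}\cup\{x:|x-x_0|\le1/(4G)\}\big).$$

The diameter of $X$ is at most $3G$. By (18), $|\langle g_s,x\rangle|\le5/2$ on $X$, so $B=5$ is valid. By (17) and (19), $\nabla f(\theta_t)=g_t$ and $f(\theta_t)=1$, whereas $f(0)=0$. In particular, the function values reported to the rule are all $1$.

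At the origin and on the small ball, $\langle m_t,x\rangle\ge-1/2$ by (18). With (19), every generating point $x\ne x_t$ of $X$ thus satisfies $\langle m_t,x-x_t\rangle\ge\tau/2$. By convexity,

$$\langle m_t,x-x_t\rangle\ge\frac{\tau}{6G}|x-x_t|\quad\text{for all }x\in X.\tag{20}$$

Hence $x_t$ is the unique maximizer of $\langle z_t,\cdot\rangle$. The answers of Step 2 are exactly those of this problem, so the deterministic rule reproduces the constructed run. Translating $x_0$ to the origin gives (5) with $r=1/(4G)$ and $D=3G$. ∎

The next theorem shows that the gain in Theorem 1 does not come from the random start, and that it persists under Euclidean projection.

**Theorem 4.** *For $K\ge1$ and $T\ge2$ there are $d=O(\log^3T)$ and $r=T^{-O(K)}$ with the following property. Take any predetermined schedule with $a_t\ge T^{-K}\bar a>0$ and $T^{-K}\le\gamma_t\le1$ for $t\le T$, where $\bar a=\max_{t\le T}a_t$. There is a convex problem with exact gradients, $B=7$ and $D=2$, on which Algorithm 1, with either $\psi=0$ or $\psi=|x|^2/2$, has*

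$$f(\theta_t)-f_{\min}\ge\tfrac12\qquad\text{for all }t\le T,\quad|\theta_1|\le r,\quad|z_0|\le\bar a.$$

The overall scale $\bar a$ is arbitrary and may be tuned to the problem parameters. In contrast, Theorem 1 with $\eta=\rho=1$ gives error $O(\sqrt K\log^2T/\sqrt T)$ on every problem with these parameters.

*Proof.* Take $f,X,x_0$ from the preceding proof, for which $\tau\ge\tau_0:=T^{-K-1}$. Set $\delta=T^{-2K-1}/(20G)$ and $r=\delta\tau_0/(8G)$. Consider minimizing

$$-\theta'+f(x_0+\theta''/\delta)\quad\text{over}\quad(\theta',\theta'')\in[-1,1]\times\delta(X-x_0).$$

The two blocks evolve separately, and their errors add.

If $\psi=|x|^2/2$ and $\bar a\le1/(4T)$, then $|z_t'|\le(T+1)\bar a\le1/2$. The first block then has error at least $1/2$.

In all other cases, the second block receives the gradients $g_t/\delta$ and the points $\hat x_t=\delta(x_t-x_0)$. To see this, assume it holds before step $t$. The unscaled iterate is then within $r/\delta=\tau_0/(8G)$ of the iterate in Theorem 3. By (19), only the $t$-th linear piece is active, and its value is at least $7/8$. Therefore $z_t''=z_0''-A_tm_t/\delta$. By (20), $\hat x_t$ is the unique maximizer in (2) provided that

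$$|z_0''|+|\nabla\psi(\hat x_t)|<\frac{A_t\tau_0}{6G\delta}.$$

The right side is at least $10\bar a/3$. The left side is at most $2\bar a$, since in the Euclidean case $|\hat x_t|\le2G\delta\le1/(4T)<\bar a$. This completes the induction, and the second block has error at least $7/8$ throughout. ∎

## 6 Conclusion and Future Work

Multiplying the learning rate by independent random factors makes a standard momentum method nearly minimax optimal over convex problems of arbitrary geometry. For its projection-free version, the improvement over every deterministic learning-rate rule is superpolynomial in the dimension.

The lower bounds concern learning rates for Algorithm 1, not all deterministic algorithms. The upper bounds depend on $d$, so tuned SGD remains preferable on well-conditioned problems. Open questions include removing the random start and the logarithm from Theorem 1, finding the best exponent of $d$ in Theorem 3, and treating SFs with memory.

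## A Appendix

### A.1 Stochastic Optimization Setting for Nonconvex Losses

Let $X$ be the unit ball of a norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$, and let $\psi=0$. Let $f:\mathbb R^d\to\mathbb R$ be Lipschitz and bounded below. Assume that $\mathbb E_\xi[g(\theta,\xi)]=\nabla f(\theta)$ for almost every $\theta$, and that $\mathbb E_\xi\|g(\theta,\xi)\|_*^2\le G^2$.

Consider the constant-momentum method

$$z_t=\big(1-\tfrac1n\big)z_{t-1}-\tfrac1nu_tg_t,\qquad\theta_{t+1}=\theta_t+\eta s_tQ(z_t),\tag{21}$$

where the $s_t$ are independent exponential variables of mean one, a device taken from [12]. Depending on the norm, (21) is normalized SGD, sign descent or Muon with exact orthogonalization, equipped with two SFs.

Let $\Gamma_\delta(\theta)$ be the Goldstein stationarity measure: the infimum of $\|h\|_*$ over convex combinations $h$ of gradients of $f$ at points within distance $\delta$ of $\theta$.

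**Theorem 5.** *Assume (3). Let $n\ge4$ be an integer, $T\ge n^{3/2}$ and $\eta=\delta/(2n)$. Draw $\theta_1$ and $z_0$ independently and uniformly from $\{\|\theta\|\le\eta\}$ and $\{\|z\|_*\le G\}$. With $\Delta=\mathbb E[f(\theta_1)]-\inf f$,*

$$\frac1{T-n}\sum_{t=n+1}^T\mathbb E[\Gamma_\delta(\theta_t)]\le\frac{16n\Delta}{\delta T}+(26\kappa+2c_2+17)\,G\sqrt{d/n}.$$

Accuracy $\epsilon$ therefore takes $O\big(\epsilon^{-3}(dG^2\Delta/\delta+d^{3/2}G^3)\big)$ steps, in any norm. The dependence $\delta^{-1}\epsilon^{-3}$ is that of [28], obtained here without regularizing the map $Q$.

*Proof.* Let $\beta=1-1/n$, $x_t=Q(z_t)$ and

$$H_t=\|z_t\|_*-\beta\|z_{t-1}\|_*+\tfrac1nu_t\langle g_t,x_{t-1}\rangle .$$

Given $(\xi_t,s_t)_t$, each step of the state $(\theta_t,z_t)$ is a bijection that multiplies volume by $J=\beta^d$, as in Theorem 1. Moreover, $\mathbb E\|\theta_T\|\le\eta T$ and $\mathbb E\|z_T\|_*\le G$. Using (10) for both blocks, Lemma 2 holds with

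$$\Lambda=d(2+\log T+2T/n)\le5dT/n,$$

because $2+\log T\le3T^{1/3}\le3T/n$. Apply Lemma 1 at $(\beta z_{t-1},g_t/n)$, noting that $\Phi=\|\cdot\|_*$ and $\|g\|_X=2\|g\|_*$. The two lemmas give

$$n\sum_t\mathbb E[H_t]\le\kappa G\sqrt{2\Lambda T}\le\kappa GT\sqrt{10d/n}.$$

Each $\theta_t$ has a density, so $f$ is almost surely differentiable there. For Lipschitz $\varphi$ and exponential $s$, integration by parts gives $\mathbb E[\varphi(s)]-\varphi(0)=\mathbb E[\varphi'(s)]$. Hence, for $t\ge2$,

$$\eta\,\mathbb E\langle g_t,x_{t-1}\rangle=\mathbb E[f(\theta_t)-f(\theta_{t-1})].$$

Summing the definition of $H_t$, and bounding $\|z_0\|_*$ and $|\mathbb E\langle g_1,x_0\rangle|$ by $G$, yields

$$\frac1T\sum_{t=1}^T\mathbb E\|z_t\|_*\le\frac{\Delta}{\eta T}+\frac{(n+1)G}T+\kappa G\sqrt{10d/n}.\tag{22}$$

For $t>n$, write

$$\beta^nz_{t-n}-z_t=(1-\beta^n)\bar h_t+N_t,\qquad N_t=\frac1n\sum_{j=0}^{n-1}\beta^j\big(u_{t-j}g_{t-j}-\nabla f(\theta_{t-j})\big),$$

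where $\bar h_t$ is a convex combination of $\nabla f(\theta_{t-n+1}),\dots,\nabla f(\theta_t)$. By John's theorem, some inner-product norm lies between $\|\cdot\|_*$ and $\sqrt d\,\|\cdot\|_*$. Orthogonality of martingale differences in that norm gives $\mathbb E\|N_t\|_*\le c_2G\sqrt{d/n}$.

By Chebyshev's inequality, a sum of $n-1$ of the $s_j$ exceeds $2n$ with probability at most $1/n$. Outside this event, the $n$ iterates above lie within distance $\delta$ of $\theta_t$. On it, $\Gamma_\delta(\theta_t)\le G$. Since $1-\beta^n\ge1/2$,

$$\mathbb E[\Gamma_\delta(\theta_t)]\le2\,\mathbb E\|z_t\|_*+2\,\mathbb E\|z_{t-n}\|_*+2c_2G\sqrt{d/n}+G/n.$$

Average over $t$, and use (22), $T-n\ge T/2$ and $(n+1)/T\le2/\sqrt n$. This proves the theorem. ∎
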